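\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\und}{\textup{``?''}}

\title{The Sharp Constant in the Communication Cost\\ of Consensus with Few States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ nodes, each with $s$ states and a Poisson clock, where a node whose clock rings may call a random node or stay silent. For small $s$, the number of calls needed to agree on the initial majority bit with high probability is known to be of order $n\log(n)/s$. We ask how much each individual state is worth.

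Suppose that $s\ge 3$, that $2^s=o(\log n)$, and that the input is bounded away from a tie and from unanimity. For deterministic transition rules, we show that the optimal number of calls is $(1+o(1))(1-2^{-1/k})\,n\ln n$, where $k=\lfloor (s-1)/2\rfloor$. Thus, to leading order, the symmetric three state protocol is optimal for $s=3$, and passing from an odd number of states to the next even number saves nothing.

We also treat randomized rules, which let a node stay silent for arbitrarily long. On the same inputs, every randomized $s$-state protocol that does not depend on $n$ needs $\bigl(\frac{\ln 4}{s+\ln 4}-o(1)\bigr)n\ln n$ calls in the worst case. For such protocols, coins are therefore worth at most three states.
\end{abstract}

\section{Introduction}

In a population protocol~\cite{AADFP06}, many anonymous finite automata compute through random pairwise interactions. A basic task is consensus: every node receives a bit, and all nodes must adopt the bit that was initially more common. Three states and $O(n\log n)$ interactions suffice~\cite{AAE08,PVV09}. When interactions are expensive, additional states can be used to skip most of them.

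We work in the model of Fanti, Holden, Peres and Ranade~\cite{FHPR}. There are $n$ nodes and a set $S$ of at most $s$ states. Each state carries a \emph{belief} in $\{0,1\}$, and the initial state of a node depends only on its input bit. The nodes have independent Poisson clocks of rate one. When its clock rings, a node acts according to its state: it either makes a \emph{silent} move to some state, or \emph{calls} a uniformly random other node. In a call, both nodes get new states, which depend on the ordered pair of old states. The protocol is \emph{deterministic} if all these rules are functions, as in~\cite{FHPR}. In a \emph{randomized} protocol the initial state, the action at a ring, and the outcome of a call may be drawn from probability distributions.

The \emph{consensus time} $\tau$ is the first time from which all nodes believe the majority bit forever. If $N(t)$ is the number of calls up to time $t$, then the \emph{cost} is $N(\tau)$. The cost is infinite if $\tau=\infty$. We fix $\rho\in(0,1/3)$ and call an input \emph{admissible} if the fraction of nodes with the majority bit lies in $[\frac{1+\rho}{2},1-\rho]$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

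It was shown in~\cite{FHPR} that deterministic protocols have cost $\Omega(n\log(n)/s)$ when $s\le\log_2\log_2 n-O(1)$. Br\^anzei and Peres~\cite{BP} matched this order with a protocol in which a few leaders inform many followers, who keep counters. With parameter $m$, their protocol has about $16m$ states and their analysis gives about $4n\ln(n)/m$ calls, that is, roughly $64\,n\ln(n)/s$.

For fixed $s$, which is the usual setting for population protocols, these results say that the cost is $\Theta(n\log n)$. They do not say whether four states are better than three, or six better than five. So we ask: \emph{how much communication does one more state save?} Our main result answers this by finding the leading constant for each $s\ge3$. Throughout, let
\[
k=\Bigl\lfloor\frac{s-1}{2}\Bigr\rfloor,\qquad q=2^{1/k},\qquad c=c(s)=1-2^{-1/k}.
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Let $s=s(n)\ge3$ satisfy $2^s=o(\log n)$.
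\begin{enumerate}
\item[(a)] There is a deterministic protocol with at most $s$ states that, on every admissible input, w.h.p.\ reaches consensus by time $(2^{-1/k}+o(1))\ln n$ with cost at most $(1+o(1))\,c(s)\,n\ln n$.
\item[(b)] For every deterministic protocol with at most $s$ states there is a bit $b$ such that, on every admissible input with majority $b$, the cost is w.h.p.\ at least $(1-o(1))\,c(s)\,n\ln n$.
\end{enumerate}
\end{theorem}

The constant drops only at odd values of $s$:
\begin{center}
\begin{tabular}{c|ccccc}
$s$ & $3,4$ & $5,6$ & $7,8$ & $15,16$ & $s\to\infty$\\ \hline
$c(s)$ & $0.5$ & $0.293$ & $0.206$ & $0.094$ & $\sim(\ln4)/s$
\end{tabular}
\end{center}

\begin{remark}
Part (b) needs some restriction on $s$, because $O((\log\log n)^3)$ states allow linear cost~\cite{FHPR}. We prove part (a) for all $k\le(\ln n)^{1/4}$. In the range of the theorem, the time in part (a) is the least possible at that cost; see Remark~\ref{rmk:time}.
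\end{remark}

The protocol of~\cite{BP} is described using coin flips, while the lower bound of~\cite{FHPR} rests on a fact about deterministic rules: a node that is silent for $s$ rings stays silent until it is called. With biased coins, a single state can produce an arbitrarily long finite silence. Our second result shows that this hardly helps.

\begin{theorem}\label{thm:coins}
Fix a randomized protocol with at most $s$ states that does not depend on $n$. There is a bit $b$ such that for every constant $\gamma<\frac{\ln4}{s+\ln4}$, on every admissible input with majority $b$, the cost w.h.p.\ exceeds $\gamma n\ln n$.
\end{theorem}

The inequality $1-e^{-x}\le x/(1+x/2)$ gives
\[
c(s+3)\le 1-2^{-2/(s+1)}\le\frac{\ln4}{s+1+\ln2}<\frac{\ln4}{s+\ln4}.
\]
So, in worst case cost, any fixed randomized protocol is beaten by a deterministic one with three more states.

\paragraph{Algorithm}
The protocol for Theorem~\ref{thm:main}(a) has $2k+1$ states and no leaders. A node is either \emph{undecided}, written \und{} and given belief $0$, or holds a pair $(b,j)$ consisting of a belief $b$ and a counter $j\in\{1,\dots,k\}$. A node with input $b$ starts in $(b,1)$. When its clock rings, a node acts as follows.
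\begin{itemize}
\item In state $(b,j)$ with $j<k$, it moves silently to $(b,j+1)$.
\item In state $(b,k)$, it calls.
\begin{itemize}
\item If the partner holds a pair with the opposite bit, both nodes become \und.
\item Otherwise, both nodes move to $(b,1)$.
\end{itemize}
\item In state \und, it calls and copies the state of the partner. The partner does not change.
\end{itemize}
For $k=1$ this is the symmetric three state protocol, in which both partners may update.

\subsection{Overview}

The constant can be guessed from a steady state calculation. Suppose that almost all nodes agree and that calls occur at rate $r$ per node. Each call ends two silent periods, and exactly one of them belongs to the caller. A node completes $k$ rings before being called with probability $(1+r)^{-k}$, so $(1+r)^{-k}=1/2$. The last wrong nodes are corrected when they ring or are called, which happens at rate $1+r$. This suggests a time of $\frac{\ln n}{1+r}$ and a cost of $\frac{r}{1+r}\,n\ln n=c\,n\ln n$.

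A general protocol need not have a steady state. It may synchronize its counters and call in bursts. We handle this with one bounded potential function $\Phi$, defined in~\eqref{eq:Phi}. It yields an inequality for every protocol whose silent periods last at most $k$ rings, and an identity for our algorithm.

\medskip

The upper bound has two phases.
\begin{description}
\item[I.] The wrong and undecided nodes become rare in time $O(k^2\log\log n)$. This is proved for the limiting differential equations and then transferred to the random system.
\item[II.] The remaining such nodes disappear at rate $(1-o(1))(1+r)$. This is proved directly for the random system, and $\Phi$ counts the calls.
\end{description}

\textbf{The lower bound} for odd $s$ uses the fact that one of the two beliefs has at most $k$ states. For $s=2k+2$, both beliefs could have counters of length $k+1$. Then no state is left to record a conflict between two expired counters, and for one of the two majorities this slows the removal of wrong nodes. A variant of $\Phi$ shows that the loss cancels the gain from the longer counter.

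\textbf{For randomized protocols}, a state that is left slowly saves calls when its belief is right but delays consensus when its belief is wrong. We express both effects through the eigenvalues of the matrix of silent moves. The link between these eigenvalues and the call rate comes from Wilson's spanning tree algorithm.

\subsection{Related literature}

The closest works are~\cite{BP} and~\cite{FHPR}, and we use ideas from both. From~\cite{BP} we take the counters, the rule that an uninformed node copies a counter together with a bit, and the geometric weights in the final phase. The treatment of silent cycles by a coupon collector argument is from~\cite{FHPR}; Lemma~\ref{lem:sleep} extends it to randomized rules. The fact that all reachable states soon become common (Lemma~\ref{lem:dense}) appears in~\cite{Doty14,AAEGR17,FHPR}, and we include a short proof.

The three state protocol was analyzed in~\cite{AAE08,PVV09}, and~\cite{PVV09} also considers updating both partners. Polling rules are studied in~\cite{CG14}. Recently,~\cite{BeP26} found limit laws for the running time of majority-type dynamics, and~\cite{DRSSV26} determined the tradeoff between time and sample size, up to polylogarithmic factors, within a class of synchronous dynamics. In those works nodes do not use memory to stay silent. We know of no earlier result that gives the optimal leading constant among all $s$-state protocols. Lemma~\ref{lem:rate} is similar in spirit to the theorem of Aldous and Shepp~\cite{AS87} that a plain counter is the least variable Markovian timer with a given number of states.

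\section{Deterministic system}

\noindent\textbf{Notation}: Let $X_\sigma(t)$ be the fraction of nodes in state $\sigma$ at time $t$, and let $n\,r(t)$ be the total rate of calls. Each node is called at rate at most $\min\{1,r+O(1/n)\}$. Processes are right continuous, and $H=\ln^2n$ is a time horizon.

For a function $f$ of the random system, let $\gen f$ be its drift, so that $f(t)-\int_0^t\gen f$ is a martingale. Suppose that each ring changes $f$ by $O(1/n)$. Then the martingale has variance $O(H/n)$ on $[0,H]$. By Doob's inequality, w.h.p.
\begin{equation}\label{eq:doob}
f(t')-f(t)=\int_t^{t'}\gen f+O(n^{-1/3})\qquad\text{for all }0\le t\le t'\le H.
\end{equation}
In particular, this applies to $f=N/n$, whose drift is $r$.

Let $v(\sigma,\sigma')$ be the expected change in the vector of state counts when a node in state $\sigma$ rings and its partner, should it call, is in state $\sigma'$. The \emph{deterministic system} of a protocol is the equation
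\[
\dot x=F(x)=\sum_{\sigma,\sigma'}x_\sigma x_{\sigma'}\,v(\sigma,\sigma')
\]
on the simplex. We need a simple case of Kurtz's theorem~\cite{Kurtz}.

\begin{lemma}\label{lem:kurtz}
For any protocol, possibly randomized, the solution with $x(0)=X(0)$ satisfies
$\Ex\sup_{t\le T}\|X(t)-x(t)\|_1=O(s\,e^{9T}n^{-1/2})$.
\end{lemma}
\begin{proof}
Since $\|v\|_1\le4$, the map $F$ is $8$-Lipschitz in $\ell^1$ and $\|\gen X-F(X)\|_1=O(1/n)$. The martingale part of each coordinate of $X$ has expected maximum modulus $O(\sqrt{T/n})$ on $[0,T]$. Gr\"onwall's inequality gives the claim.
\end{proof}

For our algorithm we use the following variables:
\begin{itemize}
\item $\alpha_j$ is the fraction of nodes with the majority bit and counter $j$, and $\alpha=\sum_j\alpha_j$.
\item $\beta_j$ is the fraction of nodes with the minority bit and counter $j$, and $\beta=\sum_j\beta_j$.
\item $\delta=1-\alpha-\beta$ is the fraction of undecided nodes.
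\end{itemize}

\begin{lemma}\label{lem:ode}
Let $R=1+\alpha_k+\beta_k-\delta$. The deterministic system of the algorithm is
\begin{align*}
\dot\alpha_1&=2(1-\beta)\alpha_k-R\alpha_1, & \dot\alpha_j&=\alpha_{j-1}-R\alpha_j\quad(2\le j\le k),\\
\dot\beta_1&=2(1-\alpha)\beta_k-R\beta_1, & \dot\beta_j&=\beta_{j-1}-R\beta_j\quad(2\le j\le k),
\end{align*}
and consequently
\begin{equation}\label{eq:delta}
\dot\delta=2\alpha_k\beta+2\beta_k\alpha-\delta(\alpha_k+\beta_k+\alpha+\beta).
\end{equation}
\end{lemma}
\begin{proof}
A node is removed from state $(b,j)$ when it rings, at rate $1$, and when a node with counter $k$ calls it, at rate $\alpha_k+\beta_k$. It is copied by an undecided node at rate $\delta$. These effects give the terms with $R$. Silent moves give the terms $\alpha_{j-1}$ and $\beta_{j-1}$. Finally, a call from $(b,k)$ puts two nodes in $(b,1)$ unless the partner holds the opposite bit. Summing the equations gives~\eqref{eq:delta}.
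\end{proof}

\section{Phase I}

In this section and the next we assume only that $k\le(\ln n)^{1/4}$. The first two statements hold for every $\rho\in(0,1]$.

\begin{lemma}\label{lem:monotone}
Let $\Delta_j=\alpha_j-\beta_j$ and $\Delta=\alpha-\beta$. Suppose that $\Delta_j\ge0$ for all $j$ and $\Delta\ge\rho$ at time $0$. Then the same holds at all later times, and $\dot\Delta\ge\delta\Delta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ode},
\[
\dot\Delta_1=2(1-\beta)\Delta_k+2\beta_k\Delta-R\Delta_1,\qquad
\dot\Delta_j=\Delta_{j-1}-R\Delta_j\quad(j\ge2).
\]
This is a linear system in $(\Delta_j)$ whose off-diagonal coefficients are nonnegative, so it preserves nonnegativity. Summing the equations gives $\dot\Delta=\delta(\Delta_k+\Delta)\ge\delta\Delta\ge0$.
\end{proof}

\begin{proposition}\label{prop:phase1}
Under the assumptions of Lemma~\ref{lem:monotone}, for all $t\ge0$,
\[
\beta(t)+\delta(t)\le\frac{24}{\rho}\,e^{-\rho t/(8k)}.
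\]
\end{proposition}
\begin{proof}
Consider a particle that moves around the cycle $1\to2\to\dots\to k\to1$ at rate one. Let $V_t$ be the set of times up to $t$ at which it steps from $k$ to $1$, and let $\Ex_j$ refer to a start at $j$. Put $g(t)=\exp\int_0^t(1-R)$. The functions $\alpha_j/g$ satisfy the forward equations of this particle, with its weight multiplied by $2(1-\beta)$ at each step from $k$ to $1$. The same holds for $\beta_j/g$ with the factor $2(1-\alpha)$. Hence
\begin{align*}
\alpha(t)&=g(t)\sum_j\alpha_j(0)\,\Ex_j\prod_{u\in V_t}2(1-\beta(u)),\\
\beta(t)&=g(t)\sum_j\beta_j(0)\,\Ex_j\prod_{u\in V_t}2(1-\alpha(u)).
\end{align*}
By Lemma~\ref{lem:monotone} we have $\beta\le1/2$ and $1-\alpha\le(1-\rho)(1-\beta)$. The first product is thus at least $1$, so $g(t)\beta(0)\le g(t)\alpha(0)\le\alpha(t)\le1$.

Let $m=\lfloor t/(4k)\rfloor$, and split the second formula according to whether $|V_t|\ge m$. If $|V_t|<m$, then the number $\Pi$ of steps is less than $mk$. Since $\Ex2^{-\Pi}=e^{-t/2}$, we get
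\begin{align*}
\beta(t)&\le(1-\rho)^m\alpha(t)+2^m\,\Prob(\Pi<mk)
\le e^{-\rho m}+2^{m+mk}e^{-t/2}\\
&\le e^{-\rho m}+(4/e^2)^{mk}\le2e^{-\rho m/2}\le4e^{-\rho t/(8k)}.
\end{align*}
By~\eqref{eq:delta} and $\alpha\ge\rho$, we have $\dot\delta\le4\beta-\rho\delta$. Therefore $\delta(t)\le e^{-\rho t}+\frac{19}{\rho}e^{-\rho t/(8k)}$, and the claim follows.
\end{proof}

\begin{corollary}\label{cor:phase1}
There is a time $T_1=O(k^2\log\log n)$ at which, on any admissible input, w.h.p.\ the fraction of nodes that are undecided or hold the minority bit is at most $(\ln n)^{-2k-4}$.
\end{corollary}
\begin{proof}
Choose $T_1$ so that the bound in Proposition~\ref{prop:phase1} equals $\frac12(\ln n)^{-2k-4}$, which is $n^{-o(1)}$. Since $T_1=o(\log n)$, the expected error in Lemma~\ref{lem:kurtz} is $n^{-1/2+o(1)}$. Markov's inequality completes the proof.
\end{proof}

\section{Phase II: The Random System}

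\subsection{A Potential Function for the Call Rate}\label{sec:potential}

Consider any deterministic protocol whose states are divided into \emph{good} and \emph{bad} ones. For our algorithm, the bad states are \und{} and the pairs with the minority bit. Let $Z$ be the number of bad nodes and $w=Z/n$.

Define the \emph{height} of a bad state to be $0$. The height of a good state is the number of rings that a node starting there needs, if it is never called, to make a call or enter a bad state. In the algorithm, the good state with counter $j$ has height $k+1-j$. Let $y_j$ be the fraction of nodes of height at most $j$, and let $z_j=1+y_j$.

\begin{lemma}\label{lem:z}
For all $j\ge0$,
\[
\gen z_j\ge z_{j+1}-(1+r)z_j-O(w+1/n).
\]
For the algorithm and $0\le j<k$, we have $\gen z_j=z_{j+1}-(1+r)z_j+O(w+1/n)$.
\end{lemma}
\begin{proof}
Note that $z_{j+1}-(1+r)z_j=(y_{j+1}-y_j)-r-ry_j$. All rates below are divided by $n$.

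Let $j\ge1$. Nodes of height $j+1$ enter the set counted by $y_j$ through silent moves, at rate $y_{j+1}-y_j$. A node can leave this set only by calling, by being called, or by ringing while bad. These rates are at most $r$, $ry_j+O(1/n)$ and $w$, respectively.

Let $j=0$. The silent nodes of height $1$ form a fraction at least $y_1-y_0-r$, and they turn bad when they ring. Bad nodes are lost at rate at most $w+ry_0+O(1/n)$. This proves the inequality.

In the algorithm, events that involve a bad node contribute $O(w)$. A call between good nodes sends both to height $k$. For $1\le j<k$, it therefore removes the caller from the set, and also the partner if the partner was in the set. This gives the equality. For $j=0$ both sides are $O(w)$, because $r=y_1-y_0+O(w)$.
\end{proof}

\begin{proposition}\label{prop:rate}
Suppose that all heights are at most $k$. Then w.h.p.\ every interval $I\subseteq[0,H]$ on which $w\le\ln^{-3}n$ satisfies
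\[
\int_Ir\ \ge\ c\int_I(1+r)-2.
\]
For the algorithm, w.h.p.\ every such interval also satisfies $\int_Ir\le c\int_I(1+r)+2$.
\end{proposition}
\begin{proof}
Define
\begin{equation}\label{eq:Phi}
\Phi=\sum_{j=0}^{k-1}q^{-j}z_j\in[k/2,\,2k].
\end{equation}
A ring changes $\Phi$ by at most $2k/n$. So it changes $\ln\Phi$ by $O(1/n)$, and $\gen\ln\Phi=\gen\Phi/\Phi+O(1/n)$. Since $z_k=2=q^k$ and $z_0=1+w$, we have $\sum_{j<k}q^{-j}z_{j+1}=q(\Phi-w)$. Lemma~\ref{lem:z} now gives
\[
\gen\ln\Phi\ge q-(1+r)-O(w+1/n),
\]
with equality up to the error term for the algorithm. Also $q-(1+r)=q\,[c(1+r)-r]$. Integrate over $I$ and apply~\eqref{eq:doob}. The error terms contribute $o(1)$, and $\ln\Phi$ varies by at most $\ln4<2$.
\end{proof}

\subsection{Exponential Decay of Errors}

The next proposition implies Theorem~\ref{thm:main}(a), because $c\ge1/(2k)$ and $k^3\log\log n=o(\log n)$.

\begin{proposition}\label{prop:upper}
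On any admissible input, the algorithm w.h.p.\ satisfies
\[
\tau\le 2^{-1/k}\ln n+T_1+O(1)\qquad\text{and}\qquad N(\tau)\le n\bigl(c\ln n+T_1+O(1)\bigr).
\]
\end{proposition}
\begin{proof}
Let $\epsilon=1/\ln n$. Give weight $\epsilon^j$ to a minority node with counter $j$, weight $\epsilon^{k+1}$ to an undecided node, and weight $0$ to a good node. Let $\Lambda$ be the total weight, so that $Z\le\epsilon^{-k-1}\Lambda$. Let $p$ be the fraction of nodes that are good and have counter $k$. Then $p\le r\le p+w$.

Consider a bad node of weight $a$. If it moves silently, calls a good node, or is called by a good node, then $\Lambda$ drops by at least $(1-2\epsilon)a$. The node rings at rate $1$ and is called by good nodes at rate at least $p$. It remains to correct for calls between two bad nodes. These have total rate at most $wZ$, and each needs a correction of at most $3\epsilon\le1$. Hence
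\[
\gen\Lambda\le-(1-2\epsilon)(1+p)\Lambda+wZ.
\]
Let $\zeta$ be the first time after $T_1$ at which $\Lambda>\epsilon^{2k+3}n$. On $[T_1,\zeta)$ we have $w\le\epsilon^{k+2}$, so $wZ\le\epsilon\Lambda$. Therefore
\[
\Lambda(t)\exp\Bigl((1-3\epsilon)\int_{T_1}^t(1+p)\Bigr),
\]
stopped at $\zeta$, is a supermartingale. By Corollary~\ref{cor:phase1}, we may assume that it starts at a value at most $\epsilon^{2k+4}n$.

Let $T_2\le T_1+2\ln n$ be the time at which the exponential factor reaches $n$. If $\zeta\le T_2$ or $\Lambda(T_2)>0$, then the supermartingale is at least $\epsilon^{2k+3}n$ at time $\min\{\zeta,T_2\}$. By optional stopping, this has probability at most $\epsilon$. So w.h.p.\ no bad node is left at time $T_2$, which implies $\tau\le T_2$, and $w\le\ln^{-3}n$ on $I=[T_1,T_2]$.

By the choice of $T_2$, we have $\int_I(1+r)=\ln n+O(1)$. Proposition~\ref{prop:rate} gives $\int_Ir=c\ln n+O(1)$, and hence $|I|=(1-c)\ln n+O(1)$. Finally, $N(T_2)/n\le T_1+\int_Ir+o(1)$ by~\eqref{eq:doob}.
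\end{proof}

\section{Lower Bound}

\subsection{Reachable States and Silent Nodes}

In this subsection the protocol is either deterministic with $2^s=o(\log n)$, or randomized and independent of $n$. The input is admissible. A state or node is \emph{wrong} if its belief is not the majority bit. Let $\pi$ be the smallest positive probability in the rules, so that $\pi=1$ in the deterministic case.

Let $A_0$ be the set of possible initial states. Let $A_{i+1}$ consist of $A_i$ and all states that one silent move or one call can produce from states in $A_i$. These sets stabilize by step $s$, and no other state ever occurs. So we assume from now on that $S=A_s$.

\begin{lemma}\label{lem:dense}
There is $\eta=n^{-o(1)}$ such that w.h.p.\ $X_\sigma(s)\ge\eta$ for all $\sigma\in S$.
\end{lemma}
\begin{proof}
W.h.p.\ each state in $A_0$ starts with fraction at least $\eta_0=\pi\rho/2$. In the deterministic system, $\dot x_\sigma\ge-2x_\sigma$ for every $\sigma$. If $\sigma\in A_{i+1}\setminus A_i$, then also $\dot x_\sigma\ge-2x_\sigma+\pi^2x_{\sigma'}x_{\sigma''}$ for some $\sigma',\sigma''\in A_i$. So a lower bound $\eta_i$ on $A_i$ at time $i$ gives the lower bound $\eta_{i+1}=e^{-6}\pi^2\eta_i^2$ on $A_{i+1}$ at time $i+1$. Thus $\eta_s\ge(e^{-6}\pi^2\eta_0)^{2^s}=n^{-o(1)}$. Take $\eta=\eta_s/2$ and apply Lemma~\ref{lem:kurtz}.
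\end{proof}

Let $P(\sigma,\sigma')$ be the probability that a ring in state $\sigma$ is a silent move to $\sigma'$. A \emph{class} is a strongly connected component of the directed graph of $P$. For a class $C$, let $X_C=\sum_{\sigma\in C}X_\sigma$, let $P_C$ be the restriction of $P$ to $C$, and let $1-\lambda_C$ be the spectral radius of $P_C$. Then $\lambda_C=0$ exactly when a node in $C$ stays there silently until it is called.

\begin{lemma}\label{lem:sleep}
Fix $\gamma,\epsilon>0$ with $\gamma+\epsilon<1$. Let $C$ be a class that contains a wrong state. If the protocol depends on $n$, assume that $\lambda_C=0$. Put $u=(1-\gamma-\epsilon)\ln(n)/\lambda_C\in(0,\infty]$. Then, uniformly over deterministic times $t$,
\[
\Prob\bigl(X_C(t)\ge n^{-\epsilon/4},\ \ \tau\le t+u,\ \ \text{the cost is at most }\gamma n\ln n\bigr)\le n^{-\Omega(1)}.
\]
\end{lemma}
\begin{proof}
Condition on a history up to time $t$ with $X_C(t)\ge n^{-\epsilon/4}$. Each estimate below fails with probability $n^{-\Omega(1)}$. Give every node its own clock and its own coins for choosing actions. Read the targets of calls from an independent list of uniformly random nodes, skipping an entry when it equals the caller.

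Let $A$ be the set of nodes in $C$ at time $t$ that would stay silent and in $C$ until time $t+u$ if they were never called. This set is independent of the list. If $\lambda_C=0$, it contains every node in $C$. Otherwise the positive Perron eigenvector of $P_C$ shows that each node in $C$ belongs to $A$, independently, with probability $\Omega(e^{-\lambda_Cu})=\Omega(n^{\gamma+\epsilon-1})$. In both cases $|A|\ge n^{\gamma+\epsilon/2}$.

The first $\lceil(\gamma+\epsilon/4)n\ln n\rceil$ entries of the list miss a given node with probability $(1-o(1))n^{-\gamma-\epsilon/4}$. These events are negatively correlated, so by Chebyshev's inequality at least $n^{\epsilon/5}$ nodes of $A$ are missed. Only $O(\log n)$ of these entries are skipped in expectation, so they suffice for $\lfloor\gamma n\ln n\rfloor+1$ calls.

Let $\zeta$ be the minimum of $t+u$ and the time at which that many calls have been made after $t$. The missed nodes stay in $C$ up to and including time $\zeta$. If $\zeta=\infty$, they visit a wrong state at arbitrarily late times, so the cost is infinite.

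If $\zeta<\infty$, restart the construction at this stopping time. A node in $C$ that is not called reaches a given wrong state of $C$ by silent moves, and is there at time $\zeta+1$, with probability at least $\pi^s/(e\,s!)=n^{-o(1)}$. At most $2n$ entries of the new list are read in this unit of time, and the first $2n$ entries miss a given node with probability bounded away from zero. As before, some node is wrong at time $\zeta+1$. Thus $\tau>\zeta$, which means that $\tau>t+u$ or the cost exceeds $\gamma n\ln n$.
\end{proof}

\subsection{The Decay Rate of Errors}

For the rest of this section the protocol is deterministic and $2^s=o(\log n)$. We may assume that both beliefs occur in $S$, since otherwise $\tau=\infty$ for one of the majorities. We use the notation of Section~\ref{sec:potential}, where now the bad states are the wrong ones.

\begin{lemma}\label{lem:decay}
Let $d$ be a function of the configuration such that the events involving at least one wrong node contribute at least $-dZ$ to $\gen Z$. Then w.h.p.\ either $\tau>H$, or there is an interval $I\subseteq[0,\tau]$ on which $w\le\ln^{-3}n$ and
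\[
\int_Id\ge(1-o(1))\ln n.
\]
\end{lemma}
\begin{proof}
Let $m=\ln^3n$ and $\epsilon=\min\{\eta,1/m\}=n^{-o(1)}$. Suppose that $\tau\le H$. By Lemma~\ref{lem:dense} we have $Z(s)\ge\epsilon n$, while $Z=0$ from time $\tau$ on. Let $t_1$ be the last time at which $Z$ drops below $\epsilon n$. Let $t_2$ be the first time after $t_1$ at which $Z<m$, and put $I=[t_1,t_2]$.

Call an event \emph{counted} if it involves a wrong node and $Z\ge m$ just before it. Let $\xi$ denote the relative change of $Z$ at such an event. Counted events have rate at most $2Z$, and $|\xi|\le2/Z$. So the sum of $\xi^2$ over $[0,H]$ has expectation at most $8H/m=o(1)$. The same quantity bounds the variance of the martingale part of $\sum\xi$. By the inequalities of Markov and Doob, w.h.p.\ the counted events in $(t_1,t_2]$ satisfy
\[
\sum\ln(1+\xi)\ge\sum(\xi-\xi^2)\ge-\int_Id-1.
\]
The other events in $(t_1,t_2]$ cannot decrease $Z$. Therefore
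\[
\int_Id\ge\ln\frac{Z(t_1)}{Z(t_2)}-1\ge\ln\frac{\epsilon n-2}{m}-1=(1-o(1))\ln n.\qedhere
\]
\end{proof}

\begin{remark}\label{rmk:time}
A wrong node can change only when it rings or is called, so we may always take $d=1+r+O(1/n)$. Hence w.h.p.\ $\tau+N(\tau)/n\ge(1-o(1))\ln n$. The algorithm attains this bound for every $k$ in our range.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Suppose first that the silent moves contain a cycle. It is a class $C$ with $\lambda_C=0$. Choose $b$ so that $C$ contains a wrong state. Lemmas~\ref{lem:dense} and~\ref{lem:sleep}, with $t=s$, $\gamma=1/2$ and $\epsilon=1/4$, show that w.h.p.\ the cost exceeds $\frac12n\ln n\ge c\,n\ln n$.

Now assume that there is no silent cycle. Then each node takes part in a call during any $s$ consecutive rings of its clock. So w.h.p.\ $N(H)\ge nH/(3s)>n\ln n$, and we only need to consider the event $\tau\le H$. The heights depend on the majority $b$, and there are two cases.

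\medskip

\noindent\emph{Case 1}: For some $b$, all heights are at most $k$. Take this $b$, and apply Lemma~\ref{lem:decay} with $d=1+r+O(1/n)$. By~\eqref{eq:doob} and Proposition~\ref{prop:rate}, w.h.p.
\[
\frac{N(\tau)}{n}\ge\int_Ir-o(1)\ge(1-o(1))\,c\ln n-3.
\]
This suffices because $c\ln n\to\infty$.

\medskip

\noindent\emph{Case 2}: For each $b$, some height exceeds $k$. Following the silent moves, we find states with belief $b$ of heights $k+1,k,\dots,1$. Since $s\le2k+2$, these two chains make up all of $S$. Let $e_b$ be the last state of the chain with belief $b$. No state other than $e_0$ and $e_1$ can call.

If $e_b$ is silent, then no state with belief $b$ calls, and $e_b$ moves to a state with belief $1-b$. Agreement on $b$ then never lasts, so $\tau=\infty$ for majority $b$. We may thus assume that both $e_0$ and $e_1$ call.

The calls from $e_0$ to $e_1$ and from $e_1$ to $e_0$ have four output states in total. \emph{Choose the majority $b$ so that at least two of the four are wrong.} Let $p$ be the fraction of nodes in $e_b$, and let $Z'$ be the number of nodes in $e_{1-b}$. Then $p\le r\le p+w$. Silent moves do not change beliefs, and the calls that involve a wrong node are of four kinds.
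\begin{itemize}
\item Calls between $e_0$ and $e_1$. The two directions have equal rates, so by the choice of $b$ they make a nonnegative contribution to $\gen Z$.
\item Calls from $e_b$ to other wrong nodes. Their rate is $\frac{n}{n-1}p(Z-Z')$, and each lowers $Z$ by at most $1$.
\item Calls from $e_{1-b}$ to other correct nodes. Their rate is at most $\frac{n}{n-1}(1-p)Z'$, and each lowers $Z$ by at most $1$.
\item Calls between wrong nodes. Their rate is at most $wZ$, and each lowers $Z$ by at most $2$.
\end{itemize}
So Lemma~\ref{lem:decay} applies with $d=\max\{p,1-p\}+O(w+1/n)$. W.h.p.\ it gives an interval $I\subseteq[0,\tau]$ on which $w\le\ln^{-3}n$ and
\begin{equation}\label{eq:even}
\int_I\max\{p,1-p\}\ge(1-o(1))\ln n.
\end{equation}

In place of $\Phi$ we use the shifted potential $\Psi=\sum_{j=1}^kq^{-j}z_j\in[k/2,2k]$. Now $z_{k+1}=2$ and $z_1=1+p+w$, so $\sum_{j=1}^kq^{-j}z_{j+1}=q\Psi-p-w$. Lemma~\ref{lem:z} gives
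\[
\gen\ln\Psi\ge q-1-p-\frac p\Psi-O(w+1/n).
\]
Since $z_j\ge1+p$ for $j\ge1$ and $\sum_{j=1}^kq^{-j}=\frac1{2(q-1)}$, we have
\[
\frac p\Psi\le(q-1)\frac{2p}{1+p}\le(q-1)\min\{2p,1\}.
\]
Also $1-\min\{2p,1\}=\max\{p,1-p\}-p$ and $q-1=qc$. Therefore
\[
\gen\ln\Psi\ge q\,\bigl[c\max\{p,1-p\}-p\bigr]-O(w+1/n).
\]
Integrating over $I$ and using~\eqref{eq:doob} and~\eqref{eq:even}, we get $\int_Ir\ge\int_Ip\ge(1-o(1))\,c\ln n-2$. We conclude as in Case 1. \qed

\section{Randomized Protocols}

Fix a randomized protocol that does not depend on $n$. If some class has $\lambda_C=0$, then Lemmas~\ref{lem:dense} and~\ref{lem:sleep} give the conclusion of Theorem~\ref{thm:coins} for every $\gamma<1$. So assume that all $\lambda_C$ are positive. For $\sigma\in C$ put $m_\sigma=1/\lambda_C\ge1$, and for a union of classes $D$ put
\[
\mu(D)=\sum_{\sigma\in D}m_\sigma.
\]
This quantity will play the role of the counter length.

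\subsection{The Call Rate}

With $x$ as a row vector, the deterministic system has the form
\begin{equation}\label{eq:general}
\dot x=x(P-I)-rx+\nu.
\end{equation}
Here $I$ is the identity matrix, $r=x(I-P)\mathbf 1$ is the call rate, and $\nu\ge0$ is the flow of nodes out of calls. The total mass of $\nu$ is $2r$.

We use the following property of Wilson's algorithm~\cite{Wilson}. Take a finite Markov chain that is almost surely absorbed at a root, and give every other state a stack of independent transitions. Process the states in any order. From each one, run the chain by reading the stacks until it hits the current tree, which initially consists of the root, and add the loop-erased path to the tree. \emph{The set of stack entries that are read does not depend on the order.}

\begin{lemma}\label{lem:rate}
Let $D$ be a nonempty union of classes. If a solution of the deterministic system has $x_\sigma(T)=0$ for all $\sigma\notin D$, then
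\[
\int_0^Tr\ge\Bigl(\frac{T}{\mu(D)}-1\Bigr)\ln2.
\]
\end{lemma}
\begin{proof}
Consider the chain on $D$ that steps at rate one according to the restriction $P_D$, and is absorbed with the remaining probability. Run Wilson's algorithm for it. Attach an independent exponential holding time of mean one to each stack entry, and let $W$ be the total time of the entries that are read.

Any state $\sigma$ may be processed first. So $W$ stochastically dominates the absorption time from every $\sigma$. Moreover, $\sigma$ belongs to the tree after that first walk, so the mean number of entries read at $\sigma$ is $(I-P_D)^{-1}(\sigma,\sigma)$. The matrix $P_D$ is block triangular, and each eigenvalue $\omega$ of a block $P_C$ satisfies $|1-\omega|\ge\lambda_C$. Hence
\[
\Ex W=\tr\,(I-P_D)^{-1}\le\mu(D).
\]

Since $\dot x_\sigma\ge-2x_\sigma$, the solution vanishes outside $D$ on all of $[0,T]$. Let $G(t)=\exp\int_0^tr$. Restricting~\eqref{eq:general} to $D$ gives, for $t\le T$,
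\[
G(t)x(t)=x(0)e^{t(P_D-I)}+\int_0^tG(u)\,\nu(u)\,e^{(t-u)(P_D-I)}\,du.
\]
Each row sum of $e^{t(P_D-I)}$ is at most $\Prob(W>t)$, and $G\nu$ has mass at most $2G'$. Summing the coordinates,
\[
G(t)\le\Prob(W>t)+2\int_0^tG'(u)\,\Prob(W>t-u)\,du.
\]
The integral equals $G(t)-\Ex[G(t-W);W\le t]-\Prob(W>t)$. We obtain the renewal inequality
\begin{equation}\label{eq:renewal}
G(t)\ge2\Ex[G(t-W);W\le t]+\Prob(W>t).
\end{equation}
Let $\theta=\ln(2)/\mu(D)$. We claim that $G(t)>e^{\theta t}/2$ on $[0,T]$, which proves the lemma. Suppose that $t$ is the first time at which this fails. Since $\Prob(W>t)>0$, inequality~\eqref{eq:renewal} and Jensen's inequality give
\[
G(t)>\Ex e^{\theta(t-W)}\ge e^{\theta t-\theta\Ex W}\ge e^{\theta t}/2,
\]
a contradiction.
\end{proof}

\begin{corollary}\label{cor:windows}
Fix $\epsilon\in(0,1)$ and let $T=3\mu(S)/\epsilon$. W.h.p.\ the following holds for every window $[(i-1)T,iT]\subseteq[0,H]$, where $i$ is an integer, and every nonempty union of classes $D$. If $X_\sigma(iT)<n^{-\epsilon/4}$ for all $\sigma\notin D$, then the window contains at least $(1-\epsilon)\,nT\ln(2)/\mu(D)$ calls.
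\end{corollary}
\begin{proof}
Solutions depend continuously on their initial point, and the simplex is compact. So by Lemma~\ref{lem:rate} there is a constant $\eta'>0$ such that $\int_0^Tr\ge(T/\mu(D)-2)\ln2$ whenever $x_\sigma(T)\le\eta'$ for all $\sigma\notin D$.

Restart the deterministic system from the random one at the beginning of each window. By Lemma~\ref{lem:kurtz} and a union bound, w.h.p.\ the two stay within $n^{-1/4}$ in all windows. By~\eqref{eq:doob}, each window as in the statement then contains at least $n(T/\mu(D)-3)\ln2$ calls. Finally, $3\le\epsilon T/\mu(D)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coins}}

Label each class by a belief that occurs in it, and let $S_b$ be the union of the classes labeled $b$. If $S_b$ is empty, then every class contains a state with belief $1-b$. From every configuration such a state appears within unit time with positive probability, so $\tau=\infty$ almost surely for majority $b$. We may thus assume that $S_0$ and $S_1$ are nonempty.

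We first choose the majority. Let
\[
M_b=\max_{\sigma\in S_b}m_\sigma,\qquad
D_b(v)=S_b\cup\{\sigma\in S_{1-b}:m_\sigma<v\},\qquad
J_b=\int_0^{M_{1-b}}\mu(D_b(v))\,dv.
\]
A state $\sigma\in S_b$ contributes $m_\sigma M_{1-b}$ to $J_b$ and $m_\sigma(M_b-m_\sigma)$ to $J_{1-b}$. Hence
\[
J_0+J_1=\sum_{\sigma\in S}m_\sigma(M_0+M_1-m_\sigma)\le\frac s4(M_0+M_1)^2\le\frac s2\bigl(M_0^2+M_1^2\bigr).
\]
So there is a bit $b$ with $J_b\le sM_{1-b}^2/2$. Fix it as the majority. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\int_0^{M_{1-b}}\frac{dv}{\mu(D_b(v))}\ge\frac{M_{1-b}^2}{J_b}\ge\frac2s.
\end{equation}

Let $0<\gamma<\frac{\ln4}{s+\ln4}$, so that $\gamma<(1-\gamma)\ln(4)/s$. Choose $\epsilon\in(0,1-\gamma)$ with
\begin{equation}\label{eq:eps}
\gamma<(1-\epsilon)(1-\gamma-\epsilon)\frac{\ln4}{s},
\end{equation}
and put $\ell=(1-\gamma-\epsilon)\ln n$. W.h.p.\ the conclusions of Lemma~\ref{lem:dense} and Corollary~\ref{cor:windows} hold. By a union bound, w.h.p.\ the event in Lemma~\ref{lem:sleep} also fails for every class $C\subseteq S_{1-b}$, both at $t=s$ and at every $t=iT\le H$. Assume all this, and suppose that the cost is at most $\gamma n\ln n$.

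Corollary~\ref{cor:windows} with $D=S$ shows that $\tau\le H$. Lemma~\ref{lem:sleep} at $t=s$, for a class attaining $M_{1-b}$, shows that $\tau>M_{1-b}\ell$. At a time $iT\le\tau$, the same lemma shows that a class $C\subseteq S_{1-b}$ with $X_C(iT)\ge n^{-\epsilon/4}$ must have $\ell/\lambda_C<\tau-iT$. So Corollary~\ref{cor:windows} applies to the $i$-th window with $D=D_b((\tau-iT)/\ell)$.

We sum over the windows contained in $[0,\tau]$. Since $\mu(D_b(v))$ is nondecreasing in $v$ and at least $1$, inequality~\eqref{eq:cs} gives
\[
\frac{N(\tau)}{n}\ge(1-\epsilon)\ln2\,\Bigl(\int_0^\tau\frac{dt}{\mu(D_b((\tau-t)/\ell))}-T\Bigr)
\ge(1-\epsilon)\ln2\,\Bigl(\frac{2\ell}{s}-T\Bigr).
\]
By~\eqref{eq:eps}, the right side exceeds $\gamma\ln n$ for large $n$. This contradiction proves the theorem. \qed

\section{Concluding Remarks}

The constant $c(s)$ does not depend on $\rho$. For fixed $s$, the algorithm achieves it even when the initial advantage vanishes more slowly than every power of $n$.

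\begin{corollary}
Fix $s\ge3$. Suppose that the majority fraction exceeds the minority fraction by $\rho=n^{-o(1)}$. Then w.h.p.\ the algorithm has cost at most
\[
c(s)\,n\ln n+O\bigl(n\log(1/\rho)+n\log\log n\bigr)=(c(s)+o(1))\,n\ln n.
\]
\end{corollary}
\begin{proof}
Implicit constants may depend on $s$. By Lemma~\ref{lem:monotone}, $\int_0^\infty\delta\le\ln(1/\rho)$. Since $R\le2$, Lemmas~\ref{lem:ode} and~\ref{lem:monotone} give $\alpha_k\ge\beta_k=\Omega(\beta(t))$ throughout $[t+1,t+2]$. By~\eqref{eq:delta} we have $\dot\delta\ge2\alpha_k\beta_k-2\delta$, so $\delta(t+2)=\Omega(\beta(t)^2)$. Hence $\int_0^\infty\beta^2=O(\log(1/\rho))$.

As long as $\Delta=1-2\beta-\delta\le1/2$, either $\delta\ge1/4$ or $\beta\ge1/8$. So $\Delta\ge1/2$ by time $O(\log(1/\rho))$. Apply Proposition~\ref{prop:phase1} from that time, with $1/2$ in place of $\rho$. Then Corollary~\ref{cor:phase1} holds with $T_1=O(\log(1/\rho)+\log\log n)=o(\log n)$, and the proof of Proposition~\ref{prop:upper} is unchanged.
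\end{proof}

Two constants remain undetermined. For randomized protocols with $s\ge3$ states, our results place the optimal constant between $\frac{\ln4}{s+\ln4}$ and $c(s)$. These bounds differ by $O(s^{-2})$, and we have not shown whether coins give a strict improvement. We also do not know the optimal constant when the initial advantage is polynomially small in $n$.

\end{document}
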